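# Conditional Meta-Learning of Linear Representations without Side Information, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional meta-learning gives each task its own linear representation. Its guarantees require side information that reveals the task's group, and a feature map able to read it. We show that neither is needed. For convex Lipschitz losses and tasks whose input covariances share an upper bound, we give a meta-algorithm that competes, on every large enough subpopulation of tasks, with the best linear representation for that subpopulation. Suppose the tasks form $m$ hidden clusters with $r$-dimensional representations and the inputs are sub-Gaussian. Then, for any fixed $\gamma>0$, the method reaches excess risk $\varepsilon$ from $(r/\varepsilon^2)^{1+\gamma}\,\mathrm{polylog}(m)$ points per task, in time polynomial in $m$, $r$, $1/\varepsilon$ and the dimension $d$. It needs no separation between clusters and no model for the labels. Without the covariance bound, we show that $\tilde O(d^k)$ tasks give the rate $m^{1/(2k)}/\sqrt n$ from $n$ points per task. Under a conjecture on planted constraint satisfaction, no efficient method improves this rate with $d^{k+1-\delta}$ tasks.

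## 1 Introduction

A representation learned from past tasks can make a new task solvable from few examples (Baxter, 2000; Argyriou et al., 2008a). If all target vectors lie in one $r$-dimensional subspace of $\mathbb R^d$, then $n$ points per task give excess risk of order $\sqrt{r/n}$. If the tasks form $m$ clusters with different subspaces, a single representation must span all of them, and the rate becomes $\sqrt{mr/n}$. One can search for the clusters and subspaces jointly (Argyriou et al., 2008b; Maurer and Pontil, 2012), but that problem is not convex.

Denevi, Pontil and Ciliberto (2021) recover the rate $\sqrt{r/n}$ by a convex method that conditions the representation on side information. They assume a given feature map through which the best conditioning function can be expressed. When the side information is the task's own data, this map must in effect recognize the cluster, and they leave its design open. The underlying question is whether an efficient meta-learner can obtain the benefit of conditioning when the clusters are hidden.

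The case of one vector per cluster has been studied as mixed linear regression from small batches. The known polynomial-time methods in that line need $m^{\Omega(1)}$ points in some tasks, and polylogarithmic sample sizes have required quasi-polynomial time (Kong et al., 2020a,b; Jain et al., 2023; Diakonikolas et al., 2025).

We answer the question positively for clusters of any rank. Our method never identifies the clusters. It learns a within-task algorithm whose average gradient has a small $p$-th moment in every direction, and this single property controls the excess risk on all subpopulations.

**Contributions and Organization.** First, in Sec. 2, we define within-task algorithms that condition on an explicit tensor feature of their own gradients. Second, in Sec. 3, we give a condition under which they compete with the best representation of every subpopulation. Third, in Sec. 4, we prove our main result: the condition can be met in polynomial time, from a number of tasks nearly linear in $d$. Fourth, in Sec. 5, we remove our covariance assumption and prove an upper bound together with a matching conditional lower bound. Sec. 6 concludes, and the remaining proofs are in the appendix.

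## 2 Conditional Representation Learning without Side Information

We describe the setting, then the benchmark, and then the within-task algorithms.

**Tasks and Environments.** A task is a distribution $\mu$ on $\mathbb R^d\times\mathcal Y$, and an environment $\rho$ is a distribution over tasks. The risk of a predictor $f$ is $\mathcal R_\mu(f)=\mathbb E_\mu\,\ell(f(x),y)$, which we assume finite for $f=0$. We identify vectors with linear predictors and fix a measurable choice of reference vectors $w_\mu$. Risk minimizers are the natural choice, but our upper bounds hold for any choice.

**Assumption 1.** For every $y$, the function $\ell(\cdot,y)$ is convex, is 1-Lipschitz, and has a minimizer in $[-1,1]$.

A known positive definite matrix $C$ sets the scale of the inputs. One of the next two assumptions is always in force.

**Assumption 2.** For $\rho$-almost every task, $\mathbb E_\mu\,xx^\top\preceq C$.

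**Assumption 3.** There is $D\ge1$ with $\|C^{-1/2}x\|^2\le D$ almost surely.

Asm. 2 holds, for example, when all tasks have input covariance $C$. We use it in Sec. 4, and Asm. 3 in Sec. 5.

**Remark 1 (Other Losses).** After rescaling, Asm. 1 covers the hinge loss, and the absolute and Huber losses with bounded labels. For any convex 1-Lipschitz $\ell$, the loss $(\ell+\mathrm{dist}(\cdot,[-1,1]))/2$ satisfies it. Our predictors take values in $[-1,1]$, so the bounds transfer to $\ell$ with a factor 2 and an extra term $\mathbb E(|\langle w_\mu,x\rangle|-1)_+$.

**Conditional Meta-Learning.** Suppose each task comes with side information $s$. Let $W(s)$ and $C(s)$ be the second moments of $w_\mu$ and $x$ given $s$. Denevi et al. (2021) show that the best conditioning function has excess risk at most

$$\frac{2}{\sqrt n}\,\mathbb E_s\big\|W(s)^{1/2}C(s)^{1/2}\big\|_*,\tag{1}$$

where $\|\cdot\|_*$ is the trace norm. We aim for a comparable bound without observing $s$.

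**Hidden Subpopulations.** A *subpopulation of mass $\alpha$* is a distribution $\nu$ over tasks with $\alpha\nu\le\rho$. For discrete side information, $\rho(\cdot\mid s)$ is a subpopulation of mass $\Pr(s)$. For a learner that outputs $\hat f$ after seeing $Z\sim\mu^n$, define

$$\mathcal E_\nu=\mathbb E_{\mu\sim\nu}\,\mathbb E\big[\mathcal R_\mu(\hat f)-\mathcal R_\mu(w_\mu)\big],\qquad W_\nu=\mathbb E_{\mu\sim\nu}\,w_\mu w_\mu^\top .$$

The inner expectation includes meta-training, which always uses tasks from $\rho$. We assume that $W_\nu$ is finite.

Fix an even integer $p\ge2$. With $x$ drawn from a random task of $\rho$, let

$$\|b\|_{(p)}=\max\Big\{\|C^{1/2}b\|,\ \big(\mathbb E\langle b,x\rangle^p\big)^{1/p}\Big\}.$$

Let $\kappa_\nu\ge1$ be such that $\|b\|_{(p)}\le\kappa_\nu\|C^{1/2}b\|$ on the range of $W_\nu$. If every task has centered Gaussian inputs with covariance at most $C$, one can take $\kappa_\nu=\sqrt p$.

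In all algorithms and proofs we replace $x$ by $C^{-1/2}x$ and $w$ by $C^{1/2}w$, so that $C=I$.

**Within-Task Algorithms.** Let $n\ge4p$ and $\eta=\sqrt{p/n}\le1/2$. Our feature map is the iterated sum of the gradients seen so far:

$$\Phi_0=1,\qquad\Phi_j(g_1,\dots,g_i)=\sum_{1\le i_1<\dots<i_j\le i}g_{i_1}\otimes\dots\otimes g_{i_j}.$$

The meta-parameter is a tensor $H\in(\mathbb R^d)^{\otimes p}$. Tensors carry the Euclidean inner product and norm, and $\mathrm{clip}$ denotes projection onto $[-1,1]$.

> **Algorithm 1 (Within-Task Algorithm).**
>
> **Input:** $H$ and $Z=(x_i,y_i)_{i=1}^n$. Set $\omega_0=1$.
>
> **For** $i=1,\dots,n$:
> 1. Let $u_i(x)=\binom np^{-1}\big\langle H,\Phi_{p-1}(g_1,\dots,g_{i-1})\otimes x\big\rangle$.
> 2. Let $f_i(x)=\mathrm{clip}\big(u_i(x)/(\eta\,\omega_{i-1})\big)$.
> 3. Let $\xi_i$ be the subgradient of $\ell(\cdot,y_i)$ at $f_i(x_i)$ of least absolute value.
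> 4. Set $g_i=\xi_ix_i$ and $\omega_i=\omega_{i-1}\big(1+\eta\,\xi_if_i(x_i)\big)$.
>
> **Return** $\hat f=\frac1n\sum_if_i$.

Note that $|\xi_i|\le1$ and $\omega_i>0$. We write

$$G(H,Z)=\binom np^{-1}\Phi_p(g_1,\dots,g_n),\qquad\bar G(H)=\mathbb E_{\mu\sim\rho}\,\mathbb E_{Z\sim\mu^n}\,G(H,Z).$$

**Remark 2 (Origins).** The tensors $\Phi_j$ belong to the iterated-sums signature of a sequence (Diehl et al., 2020). The design of Alg. 1 draws on reward–regret duality (McMahan and Orabona, 2014) and defensive forecasting (Vovk et al., 2005). Deriving guarantees for subgroups from small residual correlations follows the idea of multiaccuracy (Hébert-Johnson et al., 2018).

## 3 The Advantage of Conditioning on the Gradients

Let $e_p$ be the elementary symmetric polynomial of degree $p$, so that

$$\langle b^{\otimes p},\Phi_p(g_1,\dots,g_n)\rangle=e_p(\langle b,g_1\rangle,\dots,\langle b,g_n\rangle).$$

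The next lemma shows that this multilinear quantity controls a $p$-th power. It is proved in App. A.

**Lemma 1 (Multilinear Lower Bound).** *Let $p\le n$ be even. Let $a_1,\dots,a_n$ be random variables, possibly dependent, with $\mathbb Ea_i^p\le1$. Then*

$$\mathbb E\big[p!\,e_p(a)\big]\ge\mathbb E\Big(\frac12\sum_ia_i\Big)^p-\big(27\sqrt{pn}\big)^p .$$

Set $\lambda=p!\binom np(27\sqrt{pn})^{-p}$, and note that $\lambda\le(27\eta)^{-p}$.

**Theorem 2 (Excess Risk with a Generic Meta-Parameter).** *Let Asm. 1 hold. Let $H$ be a random tensor, independent of the new task, such that*

$$\mathbb E\big\langle H+\lambda b^{\otimes p},\bar G(H)\big\rangle\le2\qquad\text{for every $b$ with }\|b\|_{(p)}\le1.\tag{2}$$

*Then, for every subpopulation $\nu$ of mass $\alpha$, Alg. 1 satisfies*

$$\mathcal E_\nu\le\alpha^{-1/p}\sqrt{\frac pn}\,\Big(2+108\,\kappa_\nu\big\|W_\nu^{1/2}C^{1/2}\big\|_*\Big).\tag{3}$$

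*Proof.* Put $V=\frac1n\sum_i\xi_if_i(x_i)$ and $\bar g=\frac1n\sum_ig_i$. The predictor $f_i$ depends only on $H$ and the first $i-1$ points. Jensen's inequality and the subgradient inequality therefore give

$$\mathcal E_\nu\le\mathbb E_\nu V-\mathbb E_\nu\langle w_\mu,\bar g\rangle .\tag{4}$$

We first control $V$ and $\bar g$ under $\rho$. We claim that

$$\omega_i-\omega_{i-1}=\eta\,\omega_{i-1}\xi_if_i(x_i)\le\xi_iu_i(x_i).$$

Equality holds when no clipping occurs. If $u_i(x_i)>\eta\omega_{i-1}$, then $f_i(x_i)=1$, and Asm. 1 gives $\xi_i\ge0$, which proves the claim. The case $u_i(x_i)<-\eta\omega_{i-1}$ is symmetric. Summing over $i$ yields

$$\omega_n\le1+\langle H,G(H,Z)\rangle.$$

For $\|b\|_{(p)}\le1$, Lemma 1 with $a_i=\langle b,g_i\rangle$ gives

$$\lambda\,\mathbb E\langle b^{\otimes p},\bar G(H)\rangle\ge\mathbb E_\rho\Big(\frac{\langle b,\bar g\rangle}{54\eta}\Big)^p-1 .$$

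Combining the last two inequalities with (2), we get

$$\mathbb E_\rho\,\omega_n+\mathbb E_\rho\Big(\frac{\langle b,\bar g\rangle}{54\eta}\Big)^p\le4.$$

Both terms are nonnegative, so by homogeneity

$$\mathbb E_\rho\,\omega_n\le4,\qquad\big(\mathbb E_\rho\langle b,\bar g\rangle^p\big)^{1/p}\le108\,\eta\,\|b\|_{(p)}\quad\text{for all }b.\tag{5}$$

We now pass to $\nu\le\rho/\alpha$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we have

$$\log\omega_n\ge\eta nV-\eta^2n=p(V/\eta-1).$$

Hence $V\le\eta(1+\log\omega_n^{1/p})\le\eta\,\omega_n^{1/p}$, and $\mathbb E_\nu V\le\eta(4/\alpha)^{1/p}\le2\eta\alpha^{-1/p}$.

Finally, write $W_\nu=\sum_j\theta_jb_jb_j^\top$ with orthonormal $b_j$ and $\theta_j>0$. Under $\nu$, the vector $w_\mu$ lies almost surely in the span of the $b_j$. By Cauchy–Schwarz and (5),

$$-\mathbb E_\nu\langle w_\mu,\bar g\rangle\le\sum_j\sqrt{\theta_j}\,\big(\mathbb E_\nu\langle b_j,\bar g\rangle^p\big)^{1/p}\le108\,\eta\,\kappa_\nu\,\alpha^{-1/p}\sum_j\sqrt{\theta_j}.$$

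The last sum is $\|W_\nu^{1/2}\|_*$. Substituting both bounds in (4) proves the theorem. ∎

**Hidden Vs. Observed Side Information.** Take $\nu=\rho(\cdot\mid s)$. Then (3) has the same trace norm as (1), with $C$ in place of $C(s)$. The rarity of $s$ costs only the factor $\Pr(s)^{-1/p}$. The same learner satisfies this bound for every choice of discrete side information.

**Example 1 (Clusters).** Let $\rho$ be a mixture of $m$ clusters with arbitrary weights $\alpha_s$. Suppose that in each cluster the vectors $w_\mu$ span at most $r$ dimensions, $\mathbb E\|C^{1/2}w_\mu\|^2\le1$, and $\kappa_\nu\le\kappa$. Each trace norm is then at most $\sqrt r$. Since $\sum_s\alpha_s^{1-1/p}\le m^{1/p}$,

$$\mathcal E_\rho\le110\,\kappa\,m^{1/p}\sqrt{pr/n}.\tag{6}$$

For $p=2$ this is the unconditional rate $\sqrt{mr/n}$. For $p$ of order $\log m$, the factor $m^{1/p}$ is constant.

**Example 2 (Dictionaries).** Suppose $w_\mu=\sum_{j=1}^mc_{\mu,j}b_j$, where $\|c_\mu\|_1\le R$ and the unknown atoms satisfy $\|b_j\|_{(p)}\le\kappa$. This is sparse coding for transfer learning (Maurer et al., 2013). By (5), $\mathbb E\max_j|\langle b_j,\bar g\rangle|\le108\,\eta\kappa m^{1/p}$. Hence (4) gives

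$$\mathcal E_\rho\le\sqrt{p/n}\,\big(2+108\,\kappa Rm^{1/p}\big),$$

with no incoherence condition on the atoms.

## 4 A Polynomial-Time Meta-Learning Algorithm

Condition (2) would follow from online gradient descent on the linear losses $\langle\cdot,\bar G(H_t)\rangle$. However, these tensors have $d^p$ entries. We show that, under Asm. 2, it suffices to work in small subspaces learned along the way.

**Chains of Subspaces.** We maintain subspaces $S_j\subseteq(\mathbb R^d)^{\otimes j}$ with

$$S_0=\mathbb R,\qquad S_j\subseteq S_{j-1}\otimes\mathbb R^d\quad(1\le j\le p).$$

Let $P_j$ be the orthogonal projector onto the current $S_j$. The parameters are

$$K=\lceil(n/p)^p\rceil,\qquad\tau=16K^4d,\qquad B=\lceil32K^2\tau\log(2K^2d)\rceil .$$

Each training task supplies $n+p$ points, and the first $n$ form $Z$. Draw a uniform subset $I=\{i_1<\dots<i_p\}$ of $[n]$. Run Alg. 1 on $Z$ with the current parameter $H$, and let $\psi(Z)=\prod_{i\in I}\xi_i\in[-1,1]$. Then

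$$\bar G(H)=\mathbb E\big[\psi(Z)\,x_{i_1}\otimes\dots\otimes x_{i_p}\big].\tag{7}$$

At level $j$, define the following vectors in $S_{j-1}\otimes\mathbb R^d$:

$$\phi_j(Z)=(P_{j-1}\otimes I_d)(x_{i_1}\otimes\dots\otimes x_{i_j}),\qquad\zeta_j(Z)=\psi(Z)\,\phi_j(Z)\,\mathbf 1\{\|\phi_j(Z)\|^2\le\tau\}.$$

Let $Z^{(j)}$ be $Z$ with the points in positions $i_1,\dots,i_j$ replaced by spare points of the same task. We compute $\zeta_j(Z^{(j)})$ with the same $I$, by running Alg. 1 again on $Z^{(j)}$.

> **Algorithm 2 (Meta-Algorithm).**
>
> **Initialization:** $H_1=0$ and $S_j=\{0\}$ for $1\le j\le p$.
>
> **For** $t=1,\dots,K$, using the parameter $H_t$:
> 1. For $j=1,\dots,p$ in order, average $\zeta_j(Z)\zeta_j(Z^{(j)})^\top$ over $B$ fresh tasks. Let $\hat\Sigma_j$ be the symmetric part, an operator on $S_{j-1}\otimes\mathbb R^d$. Enlarge $S_j$ by the eigenvectors of its $K$ largest eigenvalues, or by all eigenvectors if there are fewer than $K$.
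> 2. Let $Y_t$ be the average of $\psi(Z)P_p(x_{i_1}\otimes\dots\otimes x_{i_p})$ over $B$ fresh tasks.
> 3. Set $H_{t+1}=H_t-Y_t/2$.
>
> **Return** $H=H_t$ for a uniformly random $t\in[K]$.

The subspaces only grow. Hence they remain a chain, $H_t\in S_p$, and $\dim S_j\le K^2$ throughout.

**Proposition 3 (Properties of the Projected Gradient).** *Let Asm. 1 and Asm. 2 hold. In each round $t$, with $P_p$ taken after step 1, the following hold.*

1. *For each fixed $b$ with $\|b\|\le1$, we have $\mathbb E\,|\langle\bar G(H_t)-P_p\bar G(H_t),b^{\otimes p}\rangle|\le p\sqrt{3/K}$.*
2. *Given everything before step 2, $Y_t$ has mean $P_p\bar G(H_t)$ and $\mathbb E\|Y_t\|^2\le2$.*

*Moreover, Alg. 2, and Alg. 1 with the returned parameter, run in time $\mathrm{poly}(d,K)$.*

The proof is in App. B. Running times count arithmetic operations, with eigendecomposition treated as a polynomial-time primitive.

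Chains of subspaces are the tensor-train format (Oseledets, 2011). Liu and Li (2022) and Diakonikolas and Kane (2024) learn such chains for moment tensors of finite mixtures, and Bakshi et al. (2025) use a related procedure for quantum states. Resampling a prefix of the coordinates goes back to Kushilevitz and Mansour (1993). Here $\bar G(H)$ is generated by an adaptive algorithm and need not have low rank.

**Theorem 4 (Excess Risk of the Learner Returned by Alg. 2).** *Let Asm. 1 and Asm. 2 hold, let $p$ be even, and let $n\ge4p$. Alg. 2 uses*

$$T=d\log(2d)\,(n/p)^{O(p)}$$

*tasks of $n+p$ points each, and runs in time $\mathrm{poly}(d)\,(n/p)^{O(p)}$. Its output satisfies (3) for every subpopulation $\nu$ of every mass $\alpha$.*

*Proof.* The number of tasks is $K(p+1)B=O(pK^7d\log(2Kd))$, and Prop. 3 gives the running time. It remains to check (2).

Fix $b$ with $\|b\|_{(p)}\le1$ and let $H_*=-\lambda b^{\otimes p}$. Then $\|H_*\|\le\lambda\le27^{-p}\sqrt K$. Expanding $\|H_{t+1}-H_*\|^2$ and summing over $t$ gives

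$$\sum_{t=1}^K\langle H_t-H_*,Y_t\rangle\le\lambda^2+\frac14\sum_{t=1}^K\|Y_t\|^2 .$$

Since $H_t\in S_p$, it is orthogonal to the discarded part of the gradient. Therefore

$$\langle H_t-H_*,\bar G(H_t)-P_p\bar G(H_t)\rangle=\lambda\langle b^{\otimes p},\bar G(H_t)-P_p\bar G(H_t)\rangle .$$

Taking expectations and applying Prop. 3,

$$\frac1K\sum_{t=1}^K\mathbb E\langle H_t-H_*,\bar G(H_t)\rangle\le\frac{\lambda^2}K+\frac12+\lambda p\sqrt{\frac3K}\le27^{-2p}+\frac12+\sqrt3\,p\,27^{-p}\le2.$$

This is (2), so Thm. 2 applies. ∎

The base of the exponential is now $n/p$ rather than $d$. Choosing $p$ so that $m^{1/p}$ is a small power of $n/p$ makes the whole cost polynomial.

**Corollary 5 (Hidden Clusters in Polynomial Time).** *Let Asm. 1 and Asm. 2 hold. Fix $m\ge2$, $r\ge1$, $\varepsilon\in(0,1/2]$ and $\gamma\in(0,1]$, and put $p_0=2\lceil\gamma^{-1}\log_2m\rceil$. Suppose $\|b\|_{(p_0)}\le\kappa\|C^{1/2}b\|$ for all $b$. Then, for a suitable $p$, Alg. 2 uses*

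$$O\Big(\frac{\log m}\gamma\Big(\frac{\kappa^2r}{\varepsilon^2}\Big)^{1+\gamma}\Big)\text{ points per task}\qquad\text{and}\qquad T=d\log(2d)\,m^{O(1/\gamma)}\Big(\frac{\kappa r}\varepsilon\Big)^{O(1)}\text{ tasks},$$

*runs in time $\mathrm{poly}(T)$, and has the following guarantees.*

1. *In the setting of Example 1, $\mathcal E_\rho\le\varepsilon$.*
2. *Whatever the other tasks are, $\mathcal E_\nu\le\varepsilon$ for every subpopulation of mass at least $1/m$ with $\mathrm{rank}\,W_\nu\le r$ and $\mathrm{Tr}(W_\nu C)\le1$.*

*Proof.* Let $h=\kappa^2r/\varepsilon^2\ge4$, and choose

$$p=2\Big\lceil\frac{\log m}{\gamma\log h}\Big\rceil\le p_0,\qquad n=\lceil110^2\,p\,h^{1+\gamma}\rceil.$$

Then $m^{1/p}\le h^{\gamma/2}$. Both excess risks are at most $110\,\kappa m^{1/p}\sqrt{pr/n}\le\varepsilon$. Finally, $(n/p)^p=h^{O(p)}=h^{O(1)}m^{O(1/\gamma)}$. ∎

**Proposed Vs. Optimal Conditioning Function.** For sub-Gaussian inputs $\kappa^2=O(p_0)$. For fixed $\gamma$, the sample size is then $O\big((r/\varepsilon^2)^{1+\gamma}\log^{2+\gamma}m\big)$. The oracle in (1), which is given both the cluster and its representation, guarantees error $\varepsilon$ at a sample size of order $r/\varepsilon^2$.

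**Comparison to Mixed Linear Regression.** Earlier efficient methods for small batches treat one regression vector per cluster.

- Kong et al. (2020a) assume isotropic Gaussian inputs and separated vectors. They need some tasks with about $\sqrt m$ points, and ask whether fewer suffice in polynomial time.
- Kong et al. (2020b) reduce the dependence on $m$ to $m^{O(1/p)}$, using $m^{\Theta(p)}$ samples in total. Polylogarithmic batches thus have quasi-polynomial cost.
- Jain et al. (2023) remove Gaussianity and separation under a covariance bound like Asm. 2. They again need about $\sqrt m$ points.
- Diakonikolas et al. (2025) need $m^\delta$ points, at a cost that includes a factor $(dn)^{O(1/\delta)}$.

Cor. 5 has polylogarithmic batches and polynomial cost together. It also allows any rank, overlapping subspaces and misspecified models. To our knowledge it is the first result of this kind. It is a prediction guarantee for Lipschitz losses, whereas the works above estimate parameters, and some of them tolerate adversarial batches. A different polynomial-time result, by Diakonikolas and Kane (2024), estimates the density of an exact finite mixture of regressions with Gaussian inputs and constant-level Gaussian noise.

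## 5 The Price of Heterogeneous Inputs

Asm. 2 is of little use when each task sees its own small part of the input space, as when each user rates a few items from a large catalogue. The bound (3) remains attainable in that case, but from more tasks.

**Theorem 6 (Excess Risk under Bounded Inputs).** *Let Asm. 1 and Asm. 3 hold. Let $p=2k$, $n\ge4p$ and $Q=2(n/p)^pD^k$. There is a meta-algorithm that uses $T=\lceil1+Q\log(Qd^k)\rceil$ tasks of $n$ points, runs in time $\mathrm{poly}(T,d^k,n)$, and satisfies (3) for every subpopulation.*

The proof is in App. C. We now examine the exponent $k$.

**A Hard Environment.** Fix $k\ge1$ and an integer $N\ge8k$ with $N+1$ a power of two. Put $m=2(N+1)^k$. Let $n\ge N$ and $\varepsilon_0=\frac12\sqrt{N/n}$. There is a set $\mathcal C\subseteq\{\pm1\}^N$ of size at most $m$ whose uniform distribution is uniform on every $2k+1$ coordinates (Alon et al., 1986).

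Let $d=Nq$ with $q\ge2N$, and index the coordinates by $[N]\times[q]$. Let $v$ be a tuple of $N$ distinct elements of $[q]$, and let $z\in\{\pm1\}^N$. The task $\mu_{v,z}$ draws $j\in[N]$ uniformly and outputs

$$x=\sqrt d\,\mathbf e_{(j,v_j)},\qquad y\in\{\pm1\}\text{ with mean }\varepsilon_0z_j .$$

For $\sigma\in\{\pm1\}^q$, the environment $\rho_\sigma$ draws $v$ and $c\in\mathcal C$ uniformly and independently, and sets $z_j=c_j\sigma_{v_j}$.

We use the absolute loss. The unit vector $w_\mu=c\otimes\sigma/\sqrt d$ has risk $1-\varepsilon_0$, which is optimal among all predictors. There are thus at most $m$ clusters of rank one, each with pooled input covariance $I$. With $C=I$ we have $\kappa_\nu=1$ on each cluster, and $D=d$. If $c$ were observed, (1) would equal $2/\sqrt n$.

**The Planted Constraint Conjecture.** A clause is a pair $(v,z)$ with $v$ uniform as above. In the null model, $z$ is uniform. In the planted model with assignment $\sigma$ and noise $\pi$, the vector $z$ is uniform with probability $\pi$, and is otherwise drawn as in $\rho_\sigma$. We use the following special case of Conjecture 1.5 of Feldman et al. (2018).

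**Conjecture (Feldman, Perkins and Vempala).** *Fix $\mathcal C$ as above and $\pi,\delta\in(0,1)$. No $\mathrm{poly}(q)$-time algorithm using $O(q^{k+1-\delta})$ clauses distinguishes the two models with probability $2/3$ for every $\sigma$ and all large $q$.*

We also prove an unconditional bound for a restricted class of learners. A meta-learner has *order $\Delta$* if its predictor is a finite sum of integrable terms, each depending on the labels of at most $\Delta$ fixed training tasks. The terms may depend arbitrarily on all inputs and on the new dataset. This class contains all polynomials of degree $\Delta$ in the training labels.

**Theorem 7 (Trade-off between Tasks and Points per Task).** *Consider the environments $\rho_\sigma$, with $2n$ points per training task and $n$ points for the new task.*

1. *Exhaustive search with $T=d$ tasks has excess risk $O(\sqrt{\log(m)/n})$.*
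2. *Assume the conjecture, and fix $k,N,n$ and $\delta\in(0,1)$. Every $\mathrm{poly}(d)$-time meta-learner with $T\le d^{k+1-\delta}$ satisfies, for infinitely many $d$ and some $\sigma$,*
$$\mathcal E_{\rho_\sigma}\ge\frac{m^{1/(2k)}}{16\sqrt n}.$$
3. *Unconditionally, the same lower bound holds on average over $\sigma$ for every meta-learner of order $\Delta$, provided*
$$4(T+1)\le\Big(\frac d{8(\Delta+1)N^4}\Big)^{k+1}.$$

The proof is in App. D. Daniely et al. (2013) first used random constraint problems to obtain a sample–time trade-off for improper learning of sparse halfspaces.

**Upper Vs. Lower Bound.** Consider environments with $\|x\|^2\le d$ and $m$ unit target vectors whose predictions are bounded by 1. Let $T=d^a$ with $k<a<k+1$, and let $d$ grow. Thm. 6 and (6) give excess risk at most $110\sqrt{2k}\,m^{1/(2k)}/\sqrt n$. Under the conjecture, Thm. 7 matches this up to a factor $O(\sqrt k)$. The best polynomial-time exponent of $m$ is therefore $1/(2\lfloor a\rfloor)$, although a logarithmic dependence is statistically possible. In particular, under the conjecture, Asm. 2 cannot be replaced by Asm. 3 in Thm. 4.

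## 6 Conclusion

Under a common covariance bound, nearly the whole benefit of conditional meta-learning is available in polynomial time without side information. The iterated sums of a task's gradients provide a suitable feature map. Without the covariance bound, and under a planted constraint conjecture, each further step in the rate costs another factor $d$ in the number of tasks.

Several questions remain. We do not know whether the exponent $1+\gamma$ in Cor. 5 can be replaced by 1 in polynomial time. Our polynomials have high degree, and we make no claim of practical efficiency. It would also be useful to derive Thm. 7 from a weaker hardness assumption.

# Appendix

App. A proves Lemma 1 and App. B proves Prop. 3. App. C and App. D prove the two theorems of Sec. 5.

## A Proof of Lemma 1

For $a\in\mathbb R^n$, put $v=\sum_ia_i$ and $\Lambda=\max\{\sqrt{8p}\,\|a\|_2,\ 4p\|a\|_\infty\}$. We first prove the deterministic inequality

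$$p!\,e_p(a)\ge(v/2)^p-(3\Lambda)^p.\tag{8}$$

We may assume $a\ne0$ and, since $p$ is even, $v\ge0$.

*Case $v\ge\Lambda$.* We show by induction that $je_j\ge(v/2)e_{j-1}>0$ for $1\le j\le p$. This holds for $j=1$. If it holds below $j$, then $0<e_{j-l}\le(2p/v)^{l-1}e_{j-1}$ for $1\le l\le j$. Newton's identity states that

$$je_j=\sum_{l=1}^j(-1)^{l-1}e_{j-l}\sum_ia_i^l.$$

Using $2p\|a\|_\infty/v\le1/2$ and $v^2\ge8p\|a\|_2^2$, we obtain

$$je_j\ge e_{j-1}\Big(v-\sum_{l\ge2}\|a\|_2^2\,\|a\|_\infty^{l-2}(2p/v)^{l-1}\Big)\ge e_{j-1}\Big(v-\frac{4p\|a\|_2^2}v\Big)\ge\frac v2\,e_{j-1}.$$

Multiplying these inequalities gives $p!\,e_p\ge(v/2)^p$.

*Case $v<\Lambda$.* For complex $z$ we have $|1+z|\le\exp(\mathrm{Re}\,z+|z|^2/2)$. Cauchy's estimate for $\prod_i(1+za_i)$ on the circle $|z|=p/\Lambda$ gives

$$p!\,|e_p|\le p!\,(\Lambda/p)^p\exp(p+p/16)\le(2.9\Lambda)^p.$$

Since $2.9^p+2^{-p}\le3^p$ for $p\ge2$, inequality (8) follows.

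Now let $a$ be random with $\mathbb Ea_i^p\le1$. Minkowski's inequality gives $(\mathbb E\|a\|_2^p)^{1/p}\le\sqrt n$. Also $(\mathbb E\|a\|_\infty^p)^{1/p}\le n^{1/p}$. For even $p\le n$ we have $n^{1/2-1/p}\ge p^{1/2-1/p}\ge\sqrt{p/2}$, so $pn^{1/p}\le\sqrt{2pn}$. Hence

$$(\mathbb E\Lambda^p)^{1/p}\le(\sqrt8+4\sqrt2)\sqrt{pn}\le9\sqrt{pn}.$$

Taking expectations in (8) proves the lemma. ∎

## B Proof of Prop. 3

Matrix norms in this section are operator norms. We use two facts.

*Fact 1.* If $\mathbb E\phi\phi^\top\preceq I$, then $\|\mathbb E[\chi\phi]\|\le(\mathbb E\chi^2)^{1/2}$ for any scalar random variable $\chi$. This is Cauchy–Schwarz applied in each direction.

*Fact 2* (Tropp, 2015, Cor. 6.2.1). Let $X$ be a random $d'\times d'$ matrix with $\|X\|\le\tau$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le\tau$. The average $\bar X$ of $B$ independent copies satisfies

$$\mathbb E\|\bar X-\mathbb EX\|\le\sqrt{\frac{2\tau\log(2d')}B}+\frac{2\tau\log(2d')}{3B}.$$

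**Estimation at One Level.** Fix a round and a level $j$, and condition on all earlier data. For a fresh task, let $\mathcal F$ consist of $\mu$, $I$, and the points of $Z$ outside positions $i_1,\dots,i_j$. Given $\mathcal F$, the remaining $j$ points are independent draws from $\mu$. By Asm. 2,

$$\mathbb E[\phi_j\phi_j^\top\mid\mathcal F]\preceq I,\qquad\mathbb E[\|\phi_j\|^2\mid\mathcal F]\le K^2d.$$

Define

$$h=\mathbb E[\psi\phi_j\mid\mathcal F],\qquad h'=\mathbb E[\zeta_j\mid\mathcal F],\qquad\Sigma_j=\mathbb E\,hh^\top .$$

Fact 1 gives $\|h\|,\|h'\|\le1$, so $\mathrm{Tr}\,\Sigma_j\le1$. Together with Markov's inequality, it also gives

$$\|h-h'\|\le(K^2d/\tau)^{1/2}=\frac1{4K}.$$

Given $\mathcal F$, the datasets $Z$ and $Z^{(j)}$ are independent and identically distributed. Hence $X=\zeta_j(Z)\zeta_j(Z^{(j)})^\top$ has mean $\mathbb E\,h'h'^\top$, which is within $1/(2K)$ of $\Sigma_j$.

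Since $\|\zeta_j\|^2\le\tau$ and $\mathbb E\zeta_j\zeta_j^\top\preceq I$, Fact 2 applies with $d'\le K^2d$. It bounds the expected sampling error by $1/(4K)+1/(48K^2)\le1/(2K)$. Symmetrization does not increase the error. Therefore $\delta_j=\|\hat\Sigma_j-\Sigma_j\|$ satisfies $\mathbb E\delta_j\le1/K$.

Let $c\in S_{j-1}\otimes\mathbb R^d$ be orthogonal to the enlarged $S_j$, with $\|c\|\le1$. If $c\neq0$, it is orthogonal to the top $K$ eigenvectors of $\hat\Sigma_j$. The $(K+1)$-st eigenvalue of $\Sigma_j$ is at most $1/K$, so Weyl's inequality gives

$$\langle c,\Sigma_jc\rangle\le1/K+2\delta_j.\tag{9}$$

**Proof of Item 1.** Take all projectors after step 1. The operator $R_j=P_{j-1}\otimes I_d-P_j$ is the orthogonal projector onto the complement of $S_j$ in $S_{j-1}\otimes\mathbb R^d$. By telescoping,

$$I_d^{\otimes p}-P_p=\sum_{j=1}^pR_j\otimes I_d^{\otimes(p-j)}.$$

Put $c_j=R_jb^{\otimes j}$. Hold the training data fixed, and take expectations over a fresh task. By (7) and conditioning on $\mathcal F$,

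$$\big\langle\bar G(H_t),c_j\otimes b^{\otimes(p-j)}\big\rangle=\mathbb E\Big[\langle c_j,h\rangle\prod_{l>j}\langle b,x_{i_l}\rangle\Big].$$

The product has second moment at most 1, by Asm. 2 and independence given $\mu$. By Cauchy–Schwarz and (9), the expression has absolute value at most $(1/K+2\delta_j)^{1/2}$. Its expectation over the training data is thus at most $\sqrt{3/K}$. Summing over $j$ proves item 1.

**Proof of Item 2.** The formula for the mean follows from (7). The tensor $x_{i_1}\otimes\dots\otimes x_{i_p}$ has second moment at most the identity, so $\|\bar G(H_t)\|\le1$ by Fact 1. For the same reason, each term averaged in $Y_t$ has expected squared norm at most $\dim S_p\le K^2$. Hence $\mathbb E\|Y_t\|^2\le1+K^2/B\le2$.

**Running Time.** Store an orthonormal basis of $S_j$ by its coordinates in the product basis of $S_{j-1}\otimes\mathbb R^d$. This is a matrix of size at most $K^2d\times K^2$. When $S_{j-1}$ grows, extend its basis and pad this matrix with zeros. Store $H_t$ by its coordinates in $S_p$.

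Since $P_j=P_j(P_{j-1}\otimes I_d)$, one matrix–vector product gives the coordinates of $P_j(F\otimes x)$ from those of $P_{j-1}F$. This computes all the projections in Alg. 2.

In Alg. 1, the function $u_i$ depends on $\Phi_{p-1}$ only through $P_{p-1}\Phi_{p-1}$, because $H_t\in S_{p-1}\otimes\mathbb R^d$. The projected features are updated by applying $P_j$ to

$$\Phi_j(g_1,\dots,g_i)=\Phi_j(g_1,\dots,g_{i-1})+\Phi_{j-1}(g_1,\dots,g_{i-1})\otimes g_i .$$

Finally, $K\ge(n/p)4^{p-1}\ge n$, so the total cost is $\mathrm{poly}(d,K)$. ∎

## C Proof of Thm. 6

We use matrix exponentiated gradient (Tsuda et al., 2005), with a second-order correction as in Steinhardt and Liang (2014). View tensors of order $2k$ as $d^k\times d^k$ matrices. Let $\beta=\eta^p/(2D^k)$, and define

$$M_t=\frac\beta{d^k}\exp\Big(\sum_{t'<t}\big(\beta G_{t'}-\beta^2G_{t'}^2\big)\Big),\qquad H_t=-M_t.$$

Here $G_t$ is the symmetric part of $G(H_t,Z_t)$, and $Z_t$ is the dataset of the $t$-th task. The algorithm returns $H_t$ for a uniform $t\in[T]$. The recursion for $\Phi_j$ in App. B gives the running time. By Thm. 2, it suffices to check (2).

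We have $\|\beta G_t\|\le\beta D^k\le1/2$, and $e^{u-u^2}\le1+u$ for $|u|\le1/2$. The Golden–Thompson inequality $\mathrm{Tr}\,e^{X+Y}\le\mathrm{Tr}(e^Xe^Y)$ then gives $\mathrm{Tr}M_{t+1}\le\mathrm{Tr}M_t+\beta\langle M_t,G_t\rangle$. Hence

$$0\le\mathrm{Tr}M_{T+1}\le\beta-\beta\sum_{t=1}^T\langle H_t,G_t\rangle .\tag{10}$$

This proves (2) for $b=0$. Otherwise, let $\|b\|_{(p)}\le1$, and put $a=\lambda\|b\|^p$ and $\mathbf u=b^{\otimes k}/\|b\|^k$. Jensen's inequality and $e^y\ge ay-a\log a$ give

$$\mathrm{Tr}M_{T+1}\ge\exp\langle\mathbf u,(\log M_{T+1})\mathbf u\rangle\ge\lambda\sum_t\Big(\beta\langle b^{\otimes p},G_t\rangle-\beta^2\|G_tb^{\otimes k}\|^2\Big)-a\log\frac{ad^k}\beta .$$

Since $\lambda\le\eta^{-p}$, we have $a/\beta\le Q$. Combining with (10),

$$\sum_t\langle H_t+\lambda b^{\otimes p},G_t\rangle\le1+Q\log(Qd^k)+\beta\lambda\sum_t\|G_tb^{\otimes k}\|^2.$$

The matrix $G_t$ is an average of outer products of two $k$-fold tensor products of gradients. By convexity and Hölder's inequality,

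$$\mathbb E\|G_tb^{\otimes k}\|^2\le D^k\max_{J\subseteq[n],\,|J|=k}\mathbb E\prod_{i\in J}\langle b,x_i\rangle^2\le D^k.$$

Moreover, $\beta\lambda D^k\le1/2$. The matrix $H_t+\lambda b^{\otimes p}$ is symmetric and independent of $Z_t$. Taking expectations and dividing by $T$ therefore bounds the left side of (2) by $3/2$. ∎

## D Proof of Thm. 7

Since $N\ge(N+1)/2\ge m^{1/k}/4$, it suffices to prove the lower bound $\varepsilon_0/4$ in items 2 and 3. For $y=\pm1$ we have

$$|f(x)-y|\ge1-y\,\mathrm{clip}f(x).\tag{11}$$

**Lemma 8 (Uniform Signs).** *Fix $v$ and let $z$ be uniform. Suppose $f$ depends only on $n$ points from $\mu_{v,z}$ and on independent randomness. Then a fresh point satisfies $\mathbb E[y\,\mathrm{clip}f(x)]\le\varepsilon_0/2$, and the expected excess risk of $f$ is at least $\varepsilon_0/2$.*

*Proof.* Condition on the $n$ inputs, and let $n_j$ count those at position $j$. The correlation between $z_j$ and the clipped prediction at position $j$ is at most the total variation distance between the two possible laws of these $n_j$ labels.

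The Hellinger affinity of these laws is $(1-\varepsilon_0^2)^{n_j/2}$. Their distance is therefore at most $\sqrt{1-(1-\varepsilon_0^2)^{n_j}}\le\varepsilon_0\sqrt{n_j}$, which has expectation at most $\varepsilon_0\sqrt{n/N}=1/2$.

A fresh label at position $j$ has mean $\varepsilon_0z_j$. This proves the first claim, and (11) gives the second. ∎

**Proof of Item 1.** Write $w_{\sigma,c}=c\otimes\sigma/\sqrt d$. Choose $\hat\sigma$ and one codeword per training task to minimize the total empirical risk. On the new task, minimize the empirical risk over $\{w_{\hat\sigma,c}:c\in\mathcal C\}$. Let

$$\Gamma(\sigma',\mu)=\min_{c\in\mathcal C}\mathcal R_\mu(w_{\sigma',c})-(1-\varepsilon_0)\in[0,2\varepsilon_0].$$

All losses lie in $[0,2]$. We apply Hoeffding's maximal inequality for finite classes three times.

- Given the training tasks, there are at most $2^qm^T$ candidates. Hence $\frac1T\sum_t\Gamma(\hat\sigma,\mu_t)$ has expectation $O\big(\sqrt{(q+T\log m)/(nT)}\big)$.
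- Passing from the training tasks to $\rho_\sigma$, uniformly over the $2^q$ assignments, costs $O(\varepsilon_0\sqrt{q/T})$.
- Selecting a codeword on the new task costs $O(\sqrt{\log(m)/n})$.

For $T=d=Nq$, each term is $O(\sqrt{\log(m)/n})$.

**Proof of Item 2.** We turn noisy clauses into exact datasets from $\rho_\sigma$. Given a clause $(v,z)$, draw $2n$ independent uniform positions in $[N]$, which determine the inputs. Let $L_z$ be the law of their labels under $\mu_{v,z}$, and let $L_0$ be its average over uniform $z$.

Put $\pi=3^{-2n}$. Since $(1-\varepsilon_0)/(1+\varepsilon_0)\ge1/3$, we have $L_z\ge\pi L_0$. We can therefore draw the labels from the distribution

$$L_z'=\frac{L_z-\pi L_0}{1-\pi}.$$

Its support has constant size, so it can be sampled in polynomial time with exponentially small error.

The average of $L_z'$ over uniform $z$ is $L_0$. Null clauses thus give datasets of tasks with uniform signs. Planted clauses give the label law $(1-\pi)\,\mathbb E_cL_z'+\pi L_0=\mathbb E_cL_z$, which is the law under $\rho_\sigma$.

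Suppose a meta-learner has excess risk at most $\varepsilon_0/4$ for every $\sigma$ and all large $d$. Train it on $T$ such datasets. Give it $n$ points of one more dataset, and record $y\,\mathrm{clip}\hat f(x)$ on the next point.

By (11), this statistic has mean at least $3\varepsilon_0/4$ in the planted model. By Lemma 8, it has mean at most $\varepsilon_0/2$ in the null model. Repeating the whole experiment $O(\varepsilon_0^{-2})$ times distinguishes the models in polynomial time from $O(q^{k+1-\delta})$ clauses. This contradicts the conjecture.

**Proof of Item 3.** We use a counting argument of the kind used for local small-bias generators (Mossel et al., 2006). Let $\sigma$ be uniform, and index the tasks by $0,\dots,T$, where $0$ is the new task. Call the tuples $(v^t)$ *good* if, given them, the sign vectors $z^t$ of any set of at most $\Delta+1$ tasks are jointly uniform.

If the tuples are not good, some nontrivial parity of these signs has nonzero mean. It involves $u\le\Delta+1$ tasks and a nonempty set of positions $J_t$ in each. The codewords and $\sigma$ are independent, so two conditions must hold:

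- every $|J_t|\ge2k+2$;
- every element of $[q]$ occurs an even number of times among the $w=\sum_t|J_t|$ entries $v_j^t$ with $j\in J_t$.

In particular, at least $w/2$ of these entries repeat an earlier one.

Put $\theta=8(\Delta+1)N^3/q$. The hypothesis says that $(T+1)\theta^{k+1}\le1/4$, so $\theta<1$. Reveal the $w$ entries in order. Each is a repeat with conditional probability at most $uN/(q-N)\le\theta/(4N^2)$. A union bound over the at most $2^w$ sets of repeating entries bounds the probability of the second condition by $(\theta/N^2)^{w/2}$.

The sum over the choices of one set $J_t$ is at most

$$\sum_{l\ge2k+2}\binom Nl(\theta/N^2)^{l/2}\le\theta^{k+1}\sum_{l\ge4}\frac1{l!}\le\theta^{k+1}.$$

Hence the tuples fail to be good with probability at most $\sum_{u\ge1}\big((T+1)\theta^{k+1}\big)^u\le1/3$.

Fix good tuples. Let $\bar f$ be the conditional mean of $\hat f$ given all inputs, the new dataset and $z^0$. Under this conditioning, the labels of any $\Delta$ training tasks have a law that does not depend on $z^0$. Since $\hat f$ has order $\Delta$, the predictor $\bar f$ is a function of the inputs and the new dataset alone.

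By Lemma 8, $\bar f$ has expected excess risk at least $\varepsilon_0/2$. By convexity, so does $\hat f$. On all other tuples the excess risk is nonnegative. The overall expectation is therefore at least $\frac23\cdot\frac{\varepsilon_0}2\ge\frac{\varepsilon_0}4$. ∎
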